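# A RUNGE–KUTTA INTERPRETATION OF REGULARIZATION FOR WEAKLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal point method, and more generally the θ-method, is gradient descent on a Moreau envelope. We ask which other regularizations conceal a time discretization. We consider all maps on weakly convex functions that preserve order and increasing limits, commute with constants and rigid motions, and respect separable sums. Those which keep critical values turn out to correspond one-to-one to irreducible Runge–Kutta methods with a positive self-adjoint matrix, possibly with infinitely many stages. Every other one lies within an explicit, sharp distance of such a map. This is a nonlinear analogue of Loewner's theorem on operator monotone functions. It implies an order barrier of two, and it identifies the Moreau envelope with parameter $1/(2c)$ as the unique optimal smoothing of $c$-weakly convex functions among the maps that keep critical values.

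*2020 Mathematics Subject Classification.* 26B25, 47A63, 65K10, 65L06.

*Key words and phrases.* Weak convexity, Moreau envelope, θ-method, Runge–Kutta method, Loewner's theorem.

## 1. Introduction

Replacing the objective by a regularized one is a standard device in first order optimization. Familiar choices are the Moreau envelope [RW98], Gaussian smoothing [NS17] and the local entropy [COO+18]. Hoheisel, Laborde and Oberman [HLO20] linked the first of these to numerical integration: a step of length $\lambda$ of the θ-method is a gradient step on the Moreau envelope with parameter $\lambda\theta$. They also determined the sharp Lipschitz constant for the gradient of the envelope of a $c$-weakly convex function. Its least value is $2c$, attained at the parameter $1/(2c)$.

Is this link a peculiarity of the Moreau envelope? Which regularizations come from a discretization, which discretizations come from a regularization, and can any of them improve on $2c$? An answer calls for a list of all regularizations.

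The existing classifications of operators on functions assume extra structure, such as bijectivity [AM09], additivity [HK22], locality together with an evolution law [AGLM93], or the form of an infimal convolution [vdBD97]. The characterization of B-series in [MMMV16] assumes locality, smoothness and affine equivariance. For quadratic forms, on the other hand, monotonicity in all dimensions suffices, by Loewner's theorem [Löw34] and its descendants [KA80] [Pál20]. The resulting matrix formulas have been used to construct operations on convex functions [AR01] [Fuj02], but we know of no converse beyond quadratic forms.

In this paper we prove such a converse. To describe it, recall that a Runge–Kutta method $(a,b)$ for the gradient flow

$$\dot x(t)=-\nabla f(x(t)) \tag{GF}$$

takes the step

$$X_i=x-\lambda\sum_j a_{ij}\nabla f(X_j),\qquad x^+=x-\lambda\sum_i b_i\nabla f(X_i). \tag{1}$$

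We read positive weights $b$ as a probability measure and $a$ as an operator $A$ on the corresponding space $L^2$. When $A$ is self-adjoint and positive semidefinite, we associate with it the envelope

$$e_Af(x):=\inf_{Z\in L^2}\ \mathbb E\Big[f(x-A^{1/2}Z)+\tfrac12\|Z\|^2\Big]. \tag{2}$$

The gradient step on $\lambda^{-1}e_A(\lambda f)$ is (1), and a single stage gives the θ-method and the Moreau envelope.

Our main result, Theorem 4.5, says that every regularization that keeps critical values has the form (2), for an essentially unique $A$. No convexity, differentiability, locality or scaling property of the regularization is assumed. Regularizations that move critical values, such as the local entropy, differ from some $e_A$ by an amount controlled by their values on two parabolas. The consequences for discretizations and for the constant $2c$ are drawn in Section 5.

## 2. Preliminaries

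We use the terminology of [RW98]; in particular $\partial f$ is the regular subdifferential. In every dimension we write $q:=\frac12\|\cdot\|^2$. The Moreau envelope is $e_\theta f(x)=\inf_y\{f(y)+q(x-y)/\theta\}$, and $e_0f:=f$. We also put

$$(f\oplus g)(x,y):=f(x)+g(y),\qquad f_t:=t\,f(\cdot/\sqrt t)\quad(t>0).$$

### 2.1. Weakly convex functions

Let $\Gamma_c$ be the class of functions $f$, on any $\mathbb R^n$, for which $f+cq$ is closed, proper and convex. For $L\ge -c$, let $\Gamma_{c,L}$ consist of the finite-valued $f\in\Gamma_c$ for which $Lq-f$ is convex. Equivalently, $f$ is differentiable and

$$-c\,q(y-x)\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le L\,q(y-x). \tag{3}$$

In that case $\nabla f$ is $\max\{c,L\}$-Lipschitz. We fix $\bar c>0$ and set

$$\mathcal W:=\bigcup_{c<\bar c}\Gamma_c,\qquad \mathcal S:=\bigcup_{c<\bar c,\ L<\infty}\Gamma_{c,L}.$$

By [RW98, Theorems 1.25 and 2.26], every $f\in\Gamma_c\subset\mathcal W$ is an increasing limit of functions in $\Gamma_c\cap\mathcal S$:

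$$f^k:=e_{1/k}(f+cq)-cq\ \uparrow\ f. \tag{4}$$

### 2.2. Regularizations

**Definition 2.1** (Regularization). A *regularization* $T$ assigns to each $f\in\mathcal S$ on $\mathbb R^n$, for every $n\geq 1$, a function $Tf:\mathbb R^n\to\mathbb R$, subject to three rules.

- **(R1)** If $f\le g+a$ with $a\in\mathbb R$, then $Tf\le Tg+a$. If $f^k\uparrow f$ within one class $\Gamma_{c,L}\subset\mathcal S$, then $Tf^k\to Tf$ pointwise.
- **(R2)** $T(f\circ S)=(Tf)\circ S$ for every affine isometry $S$ of $\mathbb R^n$.
- **(R3)** $T(f\oplus g)=Tf\oplus Tg$.

It is *exact* if $Tf(x)=f(x)$ whenever $\nabla f(x)=0$.

The rules are imposed only on functions with Lipschitz gradient. Nonsmooth functions are recovered in Corollary 4.6.

### 2.3. Runge–Kutta tableaux

Following Butcher [But72], we allow an arbitrary set of stages.

**Definition 2.2** (Tableau). A *tableau* is a probability space $(\Omega,\mathcal F,\mathbb P)$ together with a self-adjoint operator $A$ on the real space $L^2(\mathcal F)$ such that $0\le A\le 1/\bar c$.

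A σ-algebra $\mathcal G\subset\mathcal F$ is *invariant* if $AL^2(\mathcal G)\subset L^2(\mathcal G)$. The tableau is *irreducible* if $L^2(\mathcal G)=L^2(\mathcal F)$ for every invariant $\mathcal G$. Two tableaux are *isomorphic* if an isomorphism of their measure algebras intertwines the operators.

For $\Omega=\{1,\dots,s\}$ and $\mathbb P(\{i\})=b_i>0$, self-adjointness means $b_ia_{ij}=b_ja_{ji}$. Irreducibility is then the usual requirement that no stages can be merged [HS81].

*Notation:* The norm and inner product of $L^2(\Omega;\mathbb R^n)$ carry the subscript $2$. Operators on $L^2(\mathcal F)$ act on this space coordinatewise, and points of $\mathbb R^n$ are identified with constants. We denote by $E_n$ the vector space of functions on $\mathbb R^n$ with Lipschitz gradient.

We will use that a differentiable, $\gamma$-strongly convex function $\Phi$ on a Hilbert space, with minimizer $Z^*$, satisfies

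$$\|Z-Z^*\|\le\frac1\gamma\|\nabla\Phi(Z)\|,\qquad \Phi(Z)-\Phi(Z^*)\le\frac1{2\gamma}\|\nabla\Phi(Z)\|^2. \tag{5}$$

## 3. The Runge–Kutta envelope of a weakly convex function

### 3.1. Basic properties

We begin by extending [HLO20, Corollary 3.4] from the Moreau envelope to (2).

**Assumption 1:**

(1) $A$ is a tableau and $R:=A^{1/2}$;

(2) $f\in\Gamma_c$ with $0<c<\bar c$, and $J_f(x,Z):=\mathbb Ef(x-RZ)+\frac12\|Z\|_2^2$.

Thus $e_Af(x)=\inf_ZJ_f(x,Z)$. Let $\mu$ be the spectral measure of $A$ at the constant function $1$. It is a probability measure on $[0,1/\bar c]$. We define the increasing function

$$\psi(h):=h\,\langle 1,(I+hA)^{-1}1\rangle_2=\int\frac{h}{1+\theta h}\,d\mu(\theta)\qquad(h>-\bar c), \tag{6}$$

whose limit at infinity is $\psi(\infty)=\int\theta^{-1}d\mu(\theta)\in(0,\infty]$.

**Proposition 3.1** (Runge–Kutta envelope). *Under Assumption 1 we have:*

a) *$J_f(x,\cdot)$ is closed and $(1-c/\bar c)$-strongly convex. Hence $-\infty<e_Af\le f$, and the minimizer exists and is unique whenever $e_Af(x)<\infty$.*

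b) *If $f^k\uparrow f$ in $\Gamma_c$, then $e_Af^k\uparrow e_Af$.*

c) *If $f\in\mathcal S$, the stage equation*

$$X=x-A\nabla f(X) \tag{7}$$

*has exactly one solution in $L^2(\Omega;\mathbb R^n)$. With $G:=\nabla f(X)$, the minimizer is $Z=RG$ and*

$$e_Af(x)=\mathbb Ef(X)+\tfrac12\langle G,AG\rangle_2. \tag{8}$$

d) *$e_A(hq)=\psi(h)\,q$ for $h>-\bar c$.*

e) *$e_A$ is an exact regularization, and $e_A(f_t)=(e_Af)_t$.*

*Proof.* a) With $\phi:=f+cq$ we have

$$J_f(x,Z)=\mathbb E\phi(x-RZ)+\tfrac12\|Z\|_2^2-\tfrac c2\|x-RZ\|_2^2 .$$

Since $\phi$ has an affine minorant, the first term is well defined, convex, and closed by Fatou's lemma. The rest is a continuous quadratic, which is $(1-c/\bar c)$-strongly convex because $\|R\|^2\le1/\bar c$. Taking $Z=0$ gives $e_Af\le f$.

b) By monotone convergence, $J_{f^k}\uparrow J_f$. Suppose $m:=\lim_k e_Af^k(x)$ is finite. The sets $\{Z\mid J_{f^k}(x,Z)\le m\}$ are nonempty, nested and weakly compact. A common point shows $e_Af(x)\le m$. The reverse inequality is clear.

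c) The gradient of $J_f(x,\cdot)$ is $Z-R\nabla f(x-RZ)$. If it vanishes, then $X=x-RZ$ solves (7). Conversely, if $X$ solves (7), then $Z=R\nabla f(X)$ satisfies $x-RZ=X$ and is the minimizer. This gives uniqueness and (8).

d) Here $X=(I+hA)^{-1}x$, so (8) equals $\frac h2\langle X,(I+hA)X\rangle_2=\psi(h)q(x)$.

e) Rules (R1) and (R3) follow from (2) and b). Since $R$ commutes with constant matrices, the substitutions $Z\mapsto UZ$, with $U$ orthogonal, and $Z\mapsto\sqrt t\,Z$ give (R2) and the scaling identity. If $0\in\partial f(x)$, then $f\ge f(x)-cq(\cdot-x)$, so by d)

$$e_Af\ge f(x)+\psi(-c)\,q(\cdot-x). \tag{9}$$

Together with $e_Af\le f$ this yields $e_Af(x)=f(x)$. □

**Proposition 3.2** (Curvature and stationary points). *Under Assumption 1, put $c':=-\psi(-c)$. Then:*

a) *$e_Af\in\Gamma_{c'}$.*

b) *If $f\in\Gamma_{c,L}$, then $e_Af\in\Gamma_{c',\psi(L)}$ and $\nabla e_Af(x)=\mathbb E\nabla f(X)$, where $X$ solves (7).*

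c) *If $\psi(\infty)<\infty$, then $e_Af\in\Gamma_{c',\psi(\infty)}$, even for nonsmooth $f$.*

d) *$f$ and $e_Af$ have the same infimum and the same minimizers.*

e) *$f$ and $e_Af$ have the same stationary points, and they agree at those points.*

*Proof.* a) The quadratic form

$$(x,Z)\mapsto\tfrac12\|Z\|_2^2-\tfrac c2\|x-RZ\|_2^2+c'q(x)$$

is nonnegative by Proposition 3.1 d), hence convex. So $J_f(x,Z)+c'q(x)$ is jointly convex, and $e_Af+c'q$ is convex. It is proper by Proposition 3.1 a). It is closed because, by (4) and Proposition 3.1 b), it is a supremum of finite convex functions.

b) Let $Z=RG$ be the minimizer at $x$. For $v\in\mathbb R^n$ and $W\in L^2(\Omega;\mathbb R^n)$, (3) gives

$$J_f(x+v,Z+W)\le e_Af(x)+\langle\mathbb EG,v\rangle+J_{Lq}(v,W).$$

Minimizing over $W$, we obtain $e_Af(x+v)\le e_Af(x)+\langle\mathbb EG,v\rangle+\psi(L)q(v)$. Thus $\psi(L)q-e_Af$ has a supporting affine function at every point. With a), both claims follow.

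c) For $f^k$ as in (4), the functions $\psi(\infty)q-e_Af^k$ are finite and convex by b), and they decrease with $k$. Their limit is convex, nowhere $+\infty$, and finite on $\operatorname{dom}f$. It is therefore finite everywhere.

d) We have $\inf f\le e_Af\le f$. If $e_Af(x)=\inf f$, the minimizer must be $Z=0$, so $f(x)=\inf f$.

e) If $0\in\partial f(x)$, then (9) holds with equality at $x$, so $0\in\partial e_Af(x)$.

Conversely, let $0\in\partial e_Af(x)$, let $Z$ be the minimizer, and put $X:=x-RZ$. For $y\in\operatorname{dom}f$ and $\tau\downarrow0$, weak convexity yields

$$\begin{aligned}e_Af(x)-o(\tau)&\le J_f\big(x+\tau(y-x),(1-\tau)Z\big)\\&\le(1-\tau)\mathbb Ef(X)+\tau f(y)+\tfrac{c\tau(1-\tau)}2\|X-y\|_2^2+\tfrac{(1-\tau)^2}2\|Z\|_2^2 .\end{aligned}$$

Comparing the terms of first order, we find

$$\|Z\|_2^2\le f(y)-\mathbb Ef(X)+\tfrac c2\|X-y\|_2^2 .$$

By Jensen's inequality, $f(\mathbb EX)\le\mathbb Ef(X)+\frac c2\|X-\mathbb EX\|_2^2$. So the choice $y=\mathbb EX$ gives

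$$\|Z\|_2^2\le c\|X-\mathbb EX\|_2^2\le c\|RZ\|_2^2\le (c/\bar c)\|Z\|_2^2 .$$

Hence $Z=0$ and $X=x$. The inequality for general $y$ now says $0\in\partial f(x)$. □

### 3.2. Recovering the tableau

For $f\in\mathcal S$, let $X_f$ be the solution of (7) at $x=0$.

**Proposition 3.3** (Uniqueness of the tableau). *Let $A$ be a tableau.*

a) *The envelope $e_A$ determines the joint law of $(X_f)_{f\in\mathcal S}$.*

b) *Restricting $A$ to an invariant σ-algebra does not change $e_A$, and some such restriction is irreducible.*

c) *Irreducible tableaux with the same envelope are isomorphic.*

*Proof.* a) Let $h\in E_n$. At the minimizer of $J_f(0,\cdot)$, the gradient of $J_{f+\varepsilon h}(0,\cdot)$ is $-\varepsilon R\nabla h(X_f)$. By (5), as $\varepsilon\to0$,

$$\|X_{f+\varepsilon h}-X_f\|_2=O(\varepsilon),\qquad e_A(f+\varepsilon h)(0)=e_Af(0)+\varepsilon\,\mathbb Eh(X_f)+O(\varepsilon^2). \tag{10}$$

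So $e_A$ determines the law of each $X_f$. The joint laws follow because $X_{f\oplus g}=(X_f,X_g)$.

b) If $\mathcal G'$ is invariant, the solution of the restricted stage equation also solves (7). Hence $X_f\in L^2(\mathcal G';\mathbb R^n)$. The two envelopes agree on $\mathcal S$ by (8), and on $\mathcal W$ by (4).

It remains to show that the σ-algebra $\mathcal G$ generated by all $X_f$ is invariant. Let $D\subset L^2(\mathcal G)$ be the span of the coordinates of all $\nabla f(X_f)$. Since $A\nabla f(X_f)=-X_f$, it suffices to show that $D$ is dense in $L^2(\mathcal G)$.

For $h\in C_c^\infty(\mathbb R^n)$ and small $\varepsilon>0$, consider $F(x,z):=f(x)+\varepsilon h(x)\sin z$, and write $X_F=(X^\varepsilon,\zeta^\varepsilon)$. By (10), $X_F\to(X_f,0)$ as $\varepsilon\to0$. Therefore

$$D\ni\varepsilon^{-1}\partial_zF(X_F)=h(X^\varepsilon)\cos\zeta^\varepsilon\to h(X_f)\quad\text{in }L^2 .$$

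As $\mathcal S$ is closed under $\oplus$, the variables $h(X_f)$ span a dense subspace of $L^2(\mathcal G)$.

c) By the proof of b), each of the two spaces is generated by its family $(X_f)$. By a), the two families have the same law, so matching them defines an isomorphism. It intertwines the operators on the dense subspace $D$, hence everywhere. □

## 4. Regularizations as Runge–Kutta envelopes

Throughout this section $T$ is a regularization. We put

$$\kappa(h):=T(hq)(0)\qquad(h>-\bar c),$$

computed in dimension one. By (R3), the value in dimension $n$ is $n\kappa(h)$.

The plan is modelled on the operator theory in [HP82] and [Pál20]: monotonicity gives concavity, concavity gives supporting functionals, and these are assembled by compactness. Two further steps are needed here. A scaling law must first be extracted from the axioms. Then the symmetries of $T$ must be turned into the stage equation (7).

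**Lemma 4.1** (Scaling limit). *The limit $\Lambda f:=\lim_{t\to\infty}t^{-1}T(f_t)(0)$ exists for every $f\in\mathcal S$. For $f\in\Gamma_{c,L}\subset\mathcal S$ on $\mathbb R^n$,*

$$n\kappa(-c)\le T(f_t)(0)-t\Lambda f\le n\kappa(L)\qquad(t>0). \tag{11}$$

*Moreover:*

a) *$\Lambda$ has both properties in (R1).*

b) *$\Lambda(f\circ U)=\Lambda f$ for orthogonal $U$, and $\Lambda(f\oplus g)=\Lambda f+\Lambda g$.*

c) *$\Lambda(f_t)=t\Lambda f$. In particular $\Lambda(hq)=0$.*

*Proof.* Put $\varphi(t):=T(f_t)(0)$. Given $t,u>0$, let $\alpha:=\sqrt{t/(t+u)}$, $\beta:=\sqrt{u/(t+u)}$ and

$$F(x,y):=f_t(\alpha x-\beta y)+f_u(\beta x+\alpha y).$$

This is a rotation of $f_t\oplus f_u$. Hence $F\in\Gamma_{c,L}$ and $TF(0)=\varphi(t)+\varphi(u)$. Furthermore $F(x,0)=f_{t+u}(x)$, and $\nabla_yF(x,0)=0$ because $\alpha\sqrt u=\beta\sqrt t$. By (3),

$$f_{t+u}\oplus(-cq)\le F\le f_{t+u}\oplus Lq .$$

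Applying $T$ gives

$$n\kappa(-c)\le\varphi(t)+\varphi(u)-\varphi(t+u)\le n\kappa(L). \tag{12}$$

We now argue as in [Hye41]. By (12), $\varphi-n\kappa(-c)$ is subadditive and $\varphi-n\kappa(L)$ is superadditive. Fekete's lemma shows that $a(t):=\lim_{k\to\infty}\varphi(kt)/k$ exists along the integers, and that

$$n\kappa(-c)\le\varphi(t)-a(t)\le n\kappa(L).$$

The function $a$ is additive by (12). For $t\le1$, (3) gives $f_t\le C+(L+1)q$ with $C$ independent of $t$, so $a$ is bounded above on $(0,1]$. Hence $a(t)=ta(1)$. This proves the existence of $\Lambda f=a(1)$ and the bound (11).

By (11), the limit is uniform on $\Gamma_{c,L}$ in each dimension. So a) and b) are inherited from $T$. Part c) follows from $(f_t)_u=f_{tu}$ and $q_t=q$. □

The next proof adapts the block matrix argument of [HP82]; compare [Pál20, Proposition 2.1].

**Lemma 4.2** (Concavity). *If $V:\mathbb R^n\to\mathbb R^m$ is a linear isometry and $F\in\mathcal S$ is defined on $\mathbb R^m$, then $\Lambda F\le\Lambda(F\circ V)$. Moreover, $\Lambda$ is concave on $\mathcal S\cap E_n$.*

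*Proof.* By Lemma 4.1 b) we may assume that $m>n$ and $Vx=(x,0)$. The vector $\nabla_yF(x,0)$ grows at most linearly in $x$. By (3) and Young's inequality, for every $\varepsilon>0$ there is $h_\varepsilon>0$ with

$$F^\varepsilon(x,y):=F(x,y)-\varepsilon\big(1+q(x)\big)\le F(x,0)+h_\varepsilon q(y).$$

For small $\varepsilon$, the functions $F^\varepsilon$ lie in one class $\Gamma_{c,L}\subset\mathcal S$, and they increase to $F$ as $\varepsilon\downarrow0$. Lemma 4.1 therefore gives $\Lambda F=\lim\Lambda F^\varepsilon\le\Lambda(F\circ V)$.

For concavity, take $F=f_t\oplus g_{1-t}$ and $Vx=(\sqrt t\,x,\sqrt{1-t}\,x)$ with $0<t<1$. Then $\Lambda F=t\Lambda f+(1-t)\Lambda g$ and $F\circ V=tf+(1-t)g$. □

For $f\in\mathcal S\cap E_n$, let $M(f)$ be the set of Borel probability measures $\pi$ on $\mathbb R^n$ with finite second moment such that

$$\Lambda g-\Lambda f\le\int(g-f)\,d\pi\qquad(g\in\mathcal S\cap E_n). \tag{13}$$

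As in the theory of convex risk measures [FS11, Section 4.2], continuity along increasing sequences prevents a loss of mass at infinity.

**Lemma 4.3** (Supporting measures). *The set $M(f)$ is nonempty and compact for weak convergence. If $\pi\in M(f\oplus f')$, then its first marginal belongs to $M(f)$.*

*Proof.* For each $h\in E_n$ we have $f+\varepsilon h\in\mathcal S$ when $|\varepsilon|$ is small. So the directional derivative of the concave function $\Lambda$ at $f$ is finite and superlinear on $E_n$. The Hahn–Banach theorem provides a linear functional $\ell$ on $E_n$ with

$$\Lambda g-\Lambda f\le\ell(g-f)\qquad(g\in\mathcal S\cap E_n).$$

By Lemma 4.1 a), $\ell(h)\ge0$ for $h\ge0$, and $\ell(1)=1$. In particular $|\ell(h)|\le\sup|h|$. By the Riesz theorem, there is a finite measure $\pi\ge0$ that represents $\ell$ on the compactly supported members of $E_n$.

Let $f\in\Gamma_{c,L}$, fix $0<\varepsilon<\bar c-c$, and put $w_k(x):=\frac12(\|x\|-k)_+^2$. Then $f-\varepsilon w_k\uparrow f$ within $\Gamma_{c+\varepsilon,L}$, so

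$$\ell(w_k)\le\eta_k:=\varepsilon^{-1}\big(\Lambda f-\Lambda(f-\varepsilon w_k)\big)\to0. \tag{14}$$

Choose $\chi_k\in C_c^\infty$ with $0\le\chi_k\le1$ and $\chi_k=1$ on the ball of radius $2k$. Every $h\in E_n$ grows at most quadratically, so $|(1-\chi_k)h|\le C_hw_k$ for all $k\ge1$. Hence

$$\ell(h)=\lim_k\int\chi_kh\,d\pi .$$

Fatou's lemma with $h=1+q$ shows that $\pi$ has finite second moment. Dominated convergence then gives $\ell(h)=\int h\,d\pi$ on all of $E_n$. Thus $\pi\in M(f)$.

As in (14), every $\pi\in M(f)$ satisfies $\int w_k\,d\pi\le\eta_k$. So $M(f)$ is tight, and $q$ is uniformly integrable over it. Therefore (13) passes to weak limits, and $M(f)$ is compact. For the last claim, test (13) with $g\oplus f'$. □

Each symmetry of $\Lambda$ now imposes a relation on the supporting measures.

**Lemma 4.4** (Moment relations). *Let $Y$ have law $\pi\in M(f)$ and put $G:=\nabla f(Y)$. Then:*

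a) $\Lambda f=\mathbb Ef(Y)-\frac12\mathbb E\langle G,Y\rangle$.

b) $\mathbb E[G_iY_j]=\mathbb E[G_jY_i]$ *for all $i,j$.*

c) $-\mathbb E[\langle v,G\rangle\langle v,Y\rangle]\ge\bar c\,\mathbb E\langle v,Y\rangle^2$ *for all $v\in\mathbb R^n$.*

*Proof.* By (13), the function $g\mapsto\mathbb Eg(Y)-\Lambda g$ is minimal at $g=f$. We differentiate it along three families of curves. This is justified because $\nabla f$ grows at most linearly and $Y\in L^2$.

a) For $g=f_t$, the function $t\mapsto t\big(\mathbb Ef(Y/\sqrt t)-\Lambda f\big)$ is minimal at $t=1$. The vanishing of its derivative is the claim.

b) For $g=f\circ\exp(\tau B)$ with $B$ skew-symmetric, we have $\Lambda g=\Lambda f$. Differentiating at $\tau=0$ gives $\mathbb E\langle G,BY\rangle=0$.

c) Let $\|v\|=1$, $0<c<\bar c$ and $0\le r\le1$. The map

$$V_rx:=\big(x-r\langle v,x\rangle v,\ \sqrt{2r-r^2}\,\langle v,x\rangle\big)$$

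is an isometry into $\mathbb R^{n+1}$. For $g:=(f\oplus(-cq))\circ V_r$, Lemmas 4.1 and 4.2 give $\Lambda g\ge\Lambda f$. Hence $\mathbb Eg(Y)\ge\mathbb Ef(Y)$, that is,

$$\mathbb Ef\big(Y-r\langle v,Y\rangle v\big)-\mathbb Ef(Y)\ge\tfrac c2(2r-r^2)\,\mathbb E\langle v,Y\rangle^2 .$$

Divide by $r$, let $r\downarrow0$, and then let $c\uparrow\bar c$. □

**Theorem 4.5** (Classification). *Let $T$ be a regularization.*

a) *There is a tableau $A$ such that, for every $f\in\Gamma_{c,L}\subset\mathcal S$ on $\mathbb R^n$,*

$$n\kappa(-c)\le Tf-e_Af\le n\kappa(L). \tag{15}$$

b) *The tableau can be chosen irreducible, and it is then unique up to isomorphism.*

c) *$T$ is exact if and only if $T=e_A$.*

*In particular, $A\mapsto e_A$ is a bijection from the isomorphism classes of irreducible tableaux onto the exact regularizations.*

*Proof.* a) For a nonempty finite set $I\subset\mathcal S$, put $F_I:=\bigoplus_{f\in I}f$. The order of the summands is immaterial by Lemma 4.1 b). By Lemma 4.3, the sets $M(F_I)$ and the marginal maps form a projective system of nonempty compact Hausdorff spaces, so its limit is nonempty. Kolmogorov's extension theorem gives random vectors $(Y_f)_{f\in\mathcal S}$ on one probability space such that the law of $(Y_f)_{f\in I}$ lies in $M(F_I)$ for every $I$.

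Let $(y_i)$ list the coordinates of all $Y_f$, and let $(g_i)$ list the corresponding coordinates of all $\nabla f(Y_f)$. Applying Lemma 4.4 b) and c) to the functions $F_I$, we obtain

$$\langle g_i,y_j\rangle_2=\langle g_j,y_i\rangle_2,\qquad -\Big\langle\sum v_ig_i,\sum v_iy_i\Big\rangle_2\ge\bar c\,\Big\|\sum v_iy_i\Big\|_2^2$$

for all finite linear combinations. Thus $A_0g_i:=-y_i$ is a well-defined symmetric operator on $D:=\operatorname{span}\{g_i\}$, and

$$\langle g,A_0g\rangle_2\ge\bar c\,\|A_0g\|_2^2\qquad(g\in D). \tag{16}$$

We extend $A_0$ by the Kreĭn–von Neumann construction, in the form given in [SS91]. Let $H$ be the Hilbert space obtained from $D$ with the semi-inner product $\langle g,A_0g'\rangle_2$, and let $[g]$ denote the class of $g$. By (16), $K[g]:=A_0g$ extends to an operator $K:H\to L^2$ with $\|K\|^2\le1/\bar c$. For $g,g'\in D$ we have

$$\langle K^*g,[g']\rangle_H=\langle g,A_0g'\rangle_2=\langle[g],[g']\rangle_H ,$$

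so $K^*g=[g]$. Hence $A:=KK^*$ is a tableau that extends $A_0$.

By construction, $Y_f=-A\nabla f(Y_f)$, which is (7) at $x=0$. Comparing Lemma 4.4 a) with (8) gives $\Lambda f=e_Af(0)$. Now (11) with $t=1$ is (15) at the origin. Rule (R2) transfers it to every point.

b) Suppose a tableau $A$ satisfies (15). Apply (15) to $f_t$ at the origin, divide by $t$, and let $t\to\infty$. By Proposition 3.1 e), this gives $e_Af(0)=\Lambda f$. So $T$ determines $e_A$, and Proposition 3.3 applies.

c) If $T$ is exact, then $\kappa\equiv0$, and (15) gives $T=e_A$. The converse is Proposition 3.1 e). □

**Corollary 4.6** (Nonsmooth functions). *An exact regularization has exactly one extension to $\mathcal W$ that preserves increasing limits in each $\Gamma_c$. This extension is $e_A$, so it has all the properties listed in Proposition 3.2.*

*Proof.* Combine Theorem 4.5 with (4) and Proposition 3.1 b). □

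**Example 4.7** (Local entropy and Gaussian smoothing). Let $W$ be a standard Gaussian vector, $\beta>0$ and $0<\theta\le1/\bar c$. The local entropy

$$Tf(x)=-\beta^{-1}\log\mathbb E\exp\big(-\beta f(x+\sqrt{\theta/\beta}\,W)\big)$$

is a regularization with $\kappa(h)=\frac1{2\beta}\log(1+\theta h)$. Laplace's method gives $\Lambda f=e_\theta f(0)$, so (15) reads

$$\frac n{2\beta}\log(1-\theta c)\le Tf-e_\theta f\le\frac n{2\beta}\log(1+\theta L).$$

For Gaussian smoothing, $Tf(x)=\mathbb Ef(x+\sigma W)$, we get $\kappa(h)=\sigma^2h/2$ and $A=0$. Then (15) is the familiar estimate from [NS17]. For every $T$, the two bounds in (15) are attained at the origin by $f=-cq$ and $f=Lq$.

## 5. Perspectives on the classification

In this section $T=e_A$ is an exact regularization, and $m_k:=\int\theta^kd\mu(\theta)$. We introduce a time step by

$$T_\lambda f:=\lambda^{-1}T(\lambda f)\qquad(\lambda>0).$$

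For $T=e_\theta$, this is the θ-envelope $e_{\lambda\theta}f$ of [HLO20].

### 5.1. Gradient descent as a Runge–Kutta method

**Corollary 5.1** (The gradient step). *Let $f\in\Gamma_{c,L}$ with $0<c\lambda<\bar c$, and let $x^+:=x-\lambda\nabla T_\lambda f(x)$.*

a) *$x^+$ is the Runge–Kutta step $X=x-\lambda A\nabla f(X)$, $\ x^+=x-\lambda\,\mathbb E\nabla f(X)$.*

b) $T_\lambda f(x^+)-T_\lambda f(x)\le\dfrac{\psi(\lambda L)-2}{2\lambda}\|x^+-x\|^2$.

c) *As a discretization of (GF), the method has order at most two.*

*Proof.* Parts a) and b) follow from (3) and Proposition 3.2 b), applied to $\lambda f$. For $f=q$, the step multiplies $x$ by

$$1-\psi(\lambda)=1-\lambda+m_1\lambda^2-m_2\lambda^3+O(\lambda^4).$$

Order three would require $m_1=\frac12$ and $m_2=\frac16$. This contradicts $m_2\ge m_1^2$. □

### 5.2. The place of the Moreau envelope

By (R2), (R3) and Proposition 3.1 d), $T$ maps the quadratic form with Hessian $H$ to the one with Hessian $\psi(H)$. Formula (6) is Loewner's representation [Löw34] of a normalized operator monotone function on $(-\bar c,\infty)$. The next result shows that quadratic forms do not determine $T$, except in one case.

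**Proposition 5.2** (Characterization of Moreau envelopes). *The following are equivalent:*

a) *$T=e_\theta$ for some $\theta\in[0,1/\bar c]$.*

b) *$\mu$ is a point mass.*

c) *$T_\lambda(T_\lambda q)=T_{2\lambda}q$ for all $\lambda>0$.*

d) *No other exact regularization agrees with $T$ on all quadratic forms.*

*Proof.* The function $\psi$ determines the moments of $\mu$, and hence $\mu$. So a) implies $\mu=\delta_\theta$. Conversely, $\mu=\delta_\theta$ gives $A1=\theta1$. Then the trivial σ-algebra is invariant, and $T=e_\theta$ by Proposition 3.3 b). These two remarks also show that a) implies d).

Condition c) says $\psi(\psi(\lambda))=\frac12\psi(2\lambda)$, which holds for $\psi(h)=h/(1+\theta h)$. In general, the coefficients of $\lambda^3$ on the two sides are $2(m_2+m_1^2)$ and $4m_2$. So c) forces $m_2=m_1^2$, which is b).

Finally, suppose $\mu$ is not a point mass. On $\Omega=[0,1]$, let $A_1$ be multiplication by a random variable $\vartheta$ with law $\mu$. Choose $\xi\in L^2$ with the same mean and variance but a different law. The reflection $U$ in $(\vartheta-\xi)^\perp$ fixes $1$ and exchanges $\vartheta$ and $\xi$.

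The tableaux $A_1$ and $A_2:=UA_1U$ both have spectral measure $\mu$, so both envelopes agree with $T$ on quadratic forms. For $f(x)=x$, however, the stage values $X_f$ are $-\vartheta$ and $-\xi$. By Proposition 3.3 a), $e_{A_1}\ne e_{A_2}$, so d) fails. □

By c), the θ-envelopes are the only families $(T_\lambda)$ that form a semigroup. Their description by an autonomous evolution equation in [HLO20, Remark 2.3] therefore extends to no other exact regularization.

**Proposition 5.3** (Optimal regularization). *Let $0<c<\bar c$. The least Lipschitz constant of $\nabla Tf$ that is valid for all $f\in\Gamma_c$ is*

$$L_T=\max\Big\{\int\frac{d\mu(\theta)}\theta,\ \int\frac{c\,d\mu(\theta)}{1-c\theta}\Big\}\in(0,\infty].$$

*We have $L_T\ge2c$, with equality if and only if $T=e_{1/(2c)}$.*

*Proof.* The two integrals are $\psi(\infty)$ and $-\psi(-c)$. Their maximum is a valid constant by Proposition 3.2 c). The functions $hq$ with $h\ge-c$ show that it cannot be lowered. Adding the integrals gives

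$$2L_T\ge\int\frac{d\mu(\theta)}{\theta(1-c\theta)}\ge4c .$$

The last inequality is strict unless $\mu=\delta_{1/(2c)}$. In that case $T=e_{1/(2c)}$ and $L_T=2c$. □

Thus the parameter of [HLO20, Remark 3.5], which was optimal among Moreau envelopes, gives the only exact regularization that attains $2c$.

### 5.3. Methods with finitely many stages

**Proposition 5.4** (Density). *Every exact regularization is a pointwise limit, on $\mathcal S$, of envelopes of tableaux with finitely many stages.*

*Proof.* Start from the trivial σ-algebra $\mathcal G_0$, and let $\mathcal G_{k+1}$ be generated by $\mathcal G_k$ and $AL^2(\mathcal G_k)$. Together these generate an invariant σ-algebra whose space $L^2$ is separable. By Proposition 3.3 b), we may restrict $A$ to it.

Choose finite partitions whose conditional expectations $\Pi_k$ converge strongly to the identity. The $k$-th partition is invariant for $A_k:=\Pi_kA\Pi_k$, so $e_{A_k}$ is the envelope of a finite tableau. Moreover $A_k^{1/2}\to R$ strongly.

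Let $Z$ minimize $J_f(x,\cdot)$, and let $J^k$ be the corresponding functional for $A_k$. Then $J^k(Z)\to e_Af(x)$ and $\nabla J^k(Z)\to0$. By (5), $e_{A_k}f(x)\to e_Af(x)$. □

We now start from an arbitrary method (1), with no sign conditions. Call it *irreducible* if the partition of the stages into singletons is the only one for which the matrix $a$ preserves the space of vectors that are constant on each block.

Fix $\lambda$ and any $\delta>0$ with $\delta\max_i\sum_j|a_{ij}|<1$. Call $f\in C_c^\infty(\mathbb R^n)$ *admissible* if $\lambda\sup\|\nabla^2f\|<\delta$. For such $f$, the stage values are unique and depend smoothly on $x$.

**Proposition 5.5** (Methods that are gradient descent). *Let $(a,b)$ be irreducible and $n\ge2$. The step (1) is a gradient step on some function, for every admissible $f$ on $\mathbb R^n$, if and only if*

$$b_ia_{ij}=b_ja_{ji}\qquad\text{for all }i,j. \tag{17}$$

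*Proof.* We may take $\lambda=1$. Put $G_i:=\nabla f(X_i)$. Under (17), the function

$$u:=\sum_ib_if(X_i)+\tfrac12\sum_{i,j}b_ia_{ij}\langle G_i,G_j\rangle$$

satisfies $du=\sum_ib_i\langle G_i,\,dX_i+\sum_ja_{ij}\,dG_j\rangle=\langle\sum_ib_iG_i,\,dx\rangle$.

For the converse, consider the admissible functions that are affine near each of their stage values at $x=0$. The zero function is one of them. Choose such an $f$ with the largest number of distinct stage values, and partition the stages according to their values.

Given a block $B$, take $h\in C_c^\infty$ equal to $\langle v,\cdot\rangle$, with $v\neq0$, near the value of $B$, and equal to zero near the other values. For small $\varepsilon$, the function $f+\varepsilon h$ is again of the kind considered, and its stage values are $X_i-\varepsilon\sum_{j\in B}a_{ij}\,v$. By maximality, $i\mapsto\sum_{j\in B}a_{ij}$ is constant on each block. Irreducibility then shows that the $X_i$ are distinct.

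Given symmetric matrices $H_i$, now choose $h\in C_c^\infty$ equal to $\frac12\langle H_i(\cdot-X_i),\cdot-X_i\rangle$ near each $X_i$. Replacing $f$ by $f+\varepsilon h$ leaves the stage values at $x=0$ unchanged. The Jacobian of $\sum_ib_iG_i$ at that point becomes

$$\varepsilon\sum_ib_iH_i-\varepsilon^2\sum_{i,j}b_ia_{ij}H_iH_j+O(\varepsilon^3).$$

This matrix must be symmetric for all small $\varepsilon$, so

$$\sum_{i<j}(b_ia_{ij}-b_ja_{ji})(H_iH_j-H_jH_i)=0 .$$

Choosing two of the matrices noncommuting and the others zero gives (17). □

The function $u$ is the counterpart of Lasagni's generating function for symplectic methods, see [HLW06, Section VI.5].

**Remark 5.6** (Inexact proximal steps). If $a$ is lower triangular, (17) says that a stage with $b_i\neq0$ depends on no other stage. So the diagonally implicit methods satisfying (17) are linear combinations of θ-methods, and the explicit ones reduce to forward Euler.

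Suppose, for instance, that the proximal subproblem is solved by $m\ge2$ gradient steps of length $\alpha\in(0,\lambda)$, started at $x$. This is an explicit method. It is irreducible because its row sums are distinct, and its last stage violates (17). The regularization interpretation of the proximal point method therefore does not survive this truncation.

The condition $A\ge0$ in Definition 2.2 reflects only the absence of an upper bound on the curvature.

**Corollary 5.7** (Two-sided curvature bounds). *Let $\bar L>0$, and replace $\mathcal S$ in Definition 2.1 by the union $\mathcal S_{\bar L}$ of the classes $\Gamma_{c,L}$ with $c<\bar c$ and $L<\bar L$. The exact regularizations are then precisely the maps given by (7) and (8) with $A$ self-adjoint and $-1/\bar L\le A\le1/\bar c$.*

*Proof.* Put $\sigma:=1/\bar L$. Let $\mathcal S'$ be the class $\mathcal S$ with $1/\bar c$ replaced by $1/\bar c+\sigma$. By Proposition 3.2 b), the map $g\mapsto f=e_\sigma g$ sends $\mathcal S'$ into $\mathcal S_{\bar L}$, and the map $f\mapsto g=-e_\sigma(-f)$ sends $\mathcal S_{\bar L}$ into $\mathcal S'$. For either map, (7), (8) and the gradient formula read

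$$x=p+\sigma\nabla g(p),\qquad\nabla f(x)=\nabla g(p),\qquad f(x)=g(p)+\sigma q(\nabla g(p)).$$

So the two maps are inverse to each other, and they preserve stationary points and their values.

Both maps send each class $\Gamma_{c,L}$ into a single such class and satisfy (R1)–(R3). The second preserves increasing limits because it is a supremum. Hence $T\mapsto T\circ e_\sigma$ is a bijection onto the exact regularizations of $\mathcal S'$. By Theorem 4.5, these are the envelopes $e_{A'}$ with $0\le A'\le1/\bar c+\sigma$.

If $P$ solves the stage equation for $(g,A')$, the substitution $X=P+\sigma\nabla g(P)$ turns (7) and (8) into the same formulas for $(f,A'-\sigma I)$. □

In particular, every consistent method with positive weights that satisfies (17) comes from an exact regularization, on a suitable range of curvatures.

## 6. Final remarks

The correspondence between the θ-method and the Moreau envelope is the one-stage case of a bijection between irreducible self-adjoint Runge–Kutta methods and exact regularizations. In the proof, rotation invariance makes the Runge–Kutta matrix symmetric, weak convexity bounds its spectrum, and a scaling law that follows from the axioms gives the value of the envelope. Within this class the order is at most two, and only the Moreau envelope with parameter $1/(2c)$ attains the Lipschitz constant $2c$.

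The classification uses all dimensions at once, as Loewner's theorem does. It describes inexact regularizations only up to the error in (15), which cannot distinguish, for example, Gaussian smoothings of different widths. We leave a finer description of those open.
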